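\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,bussproofs}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Emb}{\mathit{Emb}}
\newcommand{\ite}[3]{\mathsf{if}\;#1\;\mathsf{then}\;#2\;\mathsf{else}\;#3}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\suc}{\mathsf{s}}

\title{Lemma-Free Induction Is Complete for Stratified Positive Properties of Fold Programs Modulo Associativity, Commutativity and Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give an inductive inference system in which only instances of the conjecture are ever assumed or proved by induction. Its main rule is generator set induction, with a hypothesis for every pattern homeomorphically embedded in the current one. We prove it sound and \emph{complete for the initial algebra}, relative to the quantifier-free theory of the element data, in the following setting. Programs are \emph{folds}: mutually structurally recursive functions with conditionals and unchanging parameters, which may copy recursive results but may not pass them to further calls. Constructors may satisfy any combination of associativity, commutativity and two-sided identity. Conjectures are conjunctions of disjunctions of equations with arbitrarily nested calls, subject to a stratification condition on parameters. One induction per variable suffices on each branch of the proof, and the generator sets can be computed. Hence inductive validity in this class is decidable whenever the data theory is. Completeness fails if hypotheses are limited to subterms, or if accumulators or idempotent constructors are admitted.
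\end{abstract}

\section{Introduction}

Inductive theorem proving remains interactive mainly because of lemmas. When an induction step does not close, the user must invent an auxiliary statement or generalize the conjecture. A prover that simply keeps expanding the goal usually diverges \cite{walsh}.

Meseguer's inference system for equational programs modulo axioms \cite{mes}, on which Maude's \textbf{NuITP} is based, attacks this problem from two sides. Its simplification rules settle many formulas about constructors without induction. Its generator set induction rule (\textbf{GSI}) accepts arbitrarily deep patterns and supplies hypotheses for all their proper subterms, which in some examples of \cite{mes} makes lemmas unnecessary. That paper proves soundness and aims at automation, which raises a question:

\begin{quote}
Is there a broad class of programs and conjectures for which a deep enough generator set, together with reasoning about constructors, \emph{always} replaces lemmas?
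\end{quote}

We show that there is, after one change to the rule. Hypotheses must be supplied for all patterns \emph{homeomorphically embedded} in the current pattern, and not just for its subterms.

The programs are the \emph{fold programs} of Section~\ref{folds}. They use mutual structural recursion on one argument, conditionals, and parameters that are passed on unchanged. Their equations apply no function to the result of a recursive call, except for constructors and conditionals. They compute over lists, multisets and trees, nested in any way, with elements from an arbitrary countable data algebra $\D$. The conjectures are multiclauses without premises, in which calls may be nested freely. They must be \emph{stratified} (Section~\ref{goals}), which is automatic when parameters mention only data variables. For this class we prove:

\begin{enumerate}
\item \emph{Expansion cannot diverge} (Theorem~\ref{finite}). On every sufficiently large pattern, the conjecture follows from its embedded instances, even when the calls that cannot be unfolded are treated as unknowns.
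\item \emph{Lemmas are never needed} (Theorem~\ref{complete}). Given the valid quantifier-free formulas of $\D$, every valid conjecture has a proof without lemmas or generalization. Each branch uses at most one induction per variable.
\item \emph{Validity is decidable} if quantifier-free validity in $\D$ is (Theorem~\ref{complete}). So is the question whether a fold program is well defined modulo the axioms (Corollary~\ref{consistency}).
\end{enumerate}

Section~\ref{limits} shows that the system is incomplete with subterm hypotheses, with accumulators, or with an idempotent constructor. It also shows that validity becomes undecidable if one allows an equational premise or calls on recursive results.

The proof has three steps. Evaluating the conjecture on a pattern leaves a bounded number of unknowns \emph{per variable} of the pattern. The resulting formula is equivalent to a single polynomial equation. Finally, although larger patterns have more unknowns, so that Hilbert's basis theorem does not apply, Kruskal's tree theorem gives a basis theorem up to embedding. Embedded patterns are smaller, so the generators it provides are legitimate induction hypotheses.

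\subsection*{Relationship of this Paper to the Closest Earlier Work}

For sequences defined by polynomial recurrences, Kauers \cite{kauers} showed that adding more and more induction hypotheses eventually succeeds, by Hilbert's basis theorem. A similar chain argument decides HDT0L sequence equivalence \cite{honkala}. In both cases the input is monadic and the number of unknowns is fixed.

For branching inputs, Seidl, Maneth and Kemper \cite{smk} decided equivalence of deterministic top-down tree-to-string transducers. Boiret, Pi\'orkowski and Schmude \cite{bps} treated unordered outputs. So important special cases of our decidability statement are known. Both papers search for an inductive invariant among all polynomial ideals, that is, for a lemma. The new point here is that instances of the conjecture suffice. To my knowledge this was not known even for those transducers.

Two tools are borrowed. The encoding of multisets by Eisenstein polynomials comes from \cite{bps}; Appendix~\ref{app-poly} extends it to arbitrary mixtures of the axioms. The basis theorem of Appendix~\ref{app-basis} follows the argument of Cohen \cite{cohen} and Hillar and Sullivant \cite{hs}, which Barter \cite{barter} and Laudone and Snowden \cite{ls} have carried over to trees.

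\section{Preliminaries}

\subsection{Background on Data and Constructors}\label{data}

Signatures are many-sorted and all sorts are non-empty. There are two kinds of sorts.

The \emph{data sorts} are those of a countable algebra $\D$. They include $\f{Bool}$, whose elements are the constants $\f{true}$ and $\f{false}$. The operations of $\D$ are called \emph{primitives}. A non-constant primitive is written $h(a;\vec p)$, with its first argument singled out. For example, $\D$ may be the integers with addition and order.

The finitely many \emph{recursive sorts} are the result sorts of a finite signature $\Omega$ of \emph{constructors}, whose arguments may be of either kind. Each binary constructor may be declared associative, commutative, or to have a constructor constant as two-sided identity, in any well-sorted combination. Let $B$ be the set of these axioms, and $B_0$ its associativity and commutativity part. A \emph{recursive variable} is a variable of recursive sort.

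A \emph{value term} is a ground term built from $\Omega$ and the elements of $\D$. Its size is its number of symbols. The algebra of value terms modulo $B$ is denoted $T$. Deleting identity elements from under their operators gives each element of $T$ a \emph{reduced} representative, which is unique modulo $B_0$.

\subsection{Homeomorphic Embedding in a Nutshell}\label{embedding}

A \emph{pattern} is a term built from $\Omega$ and variables in which no variable is repeated. \emph{Homeomorphic embedding} is the least relation $\unlhd$ such that:
(i) $y\unlhd y$ for each variable $y$;
(ii) $u\unlhd c(t_1,\dots,t_n)$ if $u\unlhd t_i$ for some $i$; and
(iii) $c(u_1,\dots,u_n)\unlhd c(t_1,\dots,t_n)$ if $u_i\unlhd t_i$ for all $i$.
It is a partial order.

For a pattern $t$, let $\Emb(t)$ be the finite set of patterns $t'\neq t$ of the same sort with $t'\unlhd t$. Two facts follow by induction on the definition. The variables of $t'\in\Emb(t)$ occur in $t$, in the same left-to-right order. And $t'\rho$ is smaller in size than $t\rho$ for every substitution $\rho$.

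A quasi-order is a \emph{wqo} if every infinite sequence has indices $i<n$ with $a_i\le a_n$. Finite sets under equality, $\mathbb N$, and finite products of wqos are wqos. We use the following form of Kruskal's theorem \cite{kruskal}. Let $L$ be a wqo. On terms over a finite signature with extra constants from $L$, define $\unlhd$ by (ii), (iii), and $\lambda\unlhd\lambda'$ for $\lambda\le\lambda'$ in $L$. Then $\unlhd$ is a wqo.

\subsection{Generator Sets}\label{generators}

A \emph{generator set} for a recursive sort $s$ is a finite set of patterns of sort $s$ such that every value term of sort $s$ is syntactically an instance of one of them.

Let $G_0$ consist of one variable of sort $s$. Obtain $G_{k+1}$ from $G_k$ by replacing all recursive variables, in all possible ways, by constructors applied to fresh variables. Each $G_k$ is a generator set, and its members that contain a recursive variable have size greater than $k$.

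\section{Fold Programs, Goals and Induction Hypotheses}

\subsection{Fold Programs}\label{folds}

A \emph{fold program} $\E$ has finitely many function symbols $f(x;\vec p)$, called \emph{folds}. The first argument has a recursive sort. The \emph{parameters} $\vec p$ and the result may have any sorts. For each fold $f$ and each constructor $c$ of the sort of $x$ there is one well-sorted equation
\[
f(c(x_1,\dots,x_n);\vec p)=r,
\]
where the $x_i$ and $p_j$ are distinct variables and
\[
r\ ::=\ x_i\ \mid\ p_j\ \mid\ d\ \mid\ g(x_i;\vec q)\ \mid\ c'(r,\dots,r)\ \mid\ \ite{r}{r}{r}.
\]
Here $d$ is a primitive constant, $c'$ is a constructor, and $g$ is a fold or a primitive. Each entry of $\vec q$ is one of the $p_j$ or a primitive constant. There is no linearity restriction on $r$.

The program is \emph{consistent} if there are functions on $T$ that satisfy its equations. They are then unique, and $T_\E$ denotes $T$ expanded with them and with the primitives. If $\D$ is the initial algebra of an equational theory, then $T_\E$ is the initial algebra of the combined theory. In \cite{mes}, consistency is secured by the assumptions on ground convergence and constructors. Except in Corollary~\ref{consistency}, all programs are assumed consistent.

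\begin{example}
Let lists be built from $\f{nil}$, singletons $[a]$, and an associative concatenation with identity $\f{nil}$. Let numbers be built from $0$, $1$, and an associative and commutative $+$ with identity $0$. Typical fold equations are:
\begin{align*}
\f{rev}(y\cdot z)&=\f{rev}(z)\cdot\f{rev}(y),\\
\f{mem}([a];n)&=\f{eq}(a;n),\\
\f{del}(y\cdot z;n)&=\ite{\f{mem}(y;n)}{\f{del}(y;n)\cdot z}{y\cdot\f{del}(z;n)},\\
\f{mul}(y+z;p)&=\f{mul}(y;p)+\f{mul}(z;p).
\end{align*}
Length, map, filter, count, flattening, mirroring, and append on cons-lists are also folds. So are the states of any total deterministic top-down tree-to-string transducer.
\end{example}

\subsection{Stratified Goals}\label{goals}

Terms are built freely from variables, constructors, primitives, folds and conditionals. A \emph{goal} $\Lambda$ is a conjunction of disjunctions of equations between terms, that is, a multiclause in the sense of \cite{mes} with empty premise. It is \emph{valid} if it holds in $T_\E$ for all values of its variables.

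\begin{definition}
A goal is \emph{stratified} if its recursive variables can be linearly ordered so that, in each subterm $g(u;\vec v)$ with $g$ a fold or a primitive:
\begin{enumerate}
\item[(S1)] every recursive variable of $u$ strictly precedes every recursive variable of $\vec v$;
\item[(S2)] no entry of $\vec v$ that has a data sort contains a recursive variable.
\end{enumerate}
A recursive variable of the goal is \emph{eligible} if it occurs in no such $\vec v$.
\end{definition}

For example, $\f{rev}(\f{rev}(x))=x$ and $\f{mul}(\f{mul}(x;y);z)=\f{mul}(x;\f{mul}(y;z))$ are stratified, and so is associativity of append. The goal $\f{mul}(x;y)=\f{mul}(y;x)$ is not. From now on all goals are stratified.

Conditionals express the Boolean connectives, so a premise that equates Boolean terms can be moved into the conclusion. In particular, constraints recognized by a finite tree automaton that respects $B$ can be written as Boolean folds and used as premises. This is how subsort constraints can be expressed.

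\subsection{Using Instances of the Goal as Induction Hypotheses}\label{hyps}

Fix a goal $\Lambda$ and an eligible variable $x$ of sort $s$. In this subsection, patterns have sort $s$ and share no variable with $\Lambda$. We describe what remains of $\Lambda\{x\mapsto t\}$ after unfolding the program and replacing the stuck calls by unknowns.

Let $V$ consist of the subterms of $\Lambda$ that do not contain $x$, together with the primitive constants in $\E$. Since $x$ is eligible, every parameter in $\Lambda$ belongs to $V$. Let $\delta$ be the greatest number of fold and primitive symbols on a path of $\Lambda$. A \emph{probe} of length $j$, for $0\le j\le\delta$, is a well-sorted context
\[
g_j(\cdots g_1(\Box;\vec v_1)\cdots;\vec v_j).
\]
Here the $g_i$ are folds or primitives that occur in $\E$ or $\Lambda$, and the entries of the $\vec v_i$ lie in $V$. There are finitely many probes.

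An \emph{observation} of a pattern $t$ is a pair $(o,y)$, where $o$ is a probe and $y$ is a variable of $t$ or a member of $V$ that fits its hole. It stands for the term $o[y]$ and has that term's sort. It is \emph{rigid} if $y\in V$. A \emph{case} of $t$ is an assignment $\beta$ of truth values to the Boolean observations of $t$. A \emph{symbolic value} is a term built by constructors from observations. Thus a symbolic value of data sort is a single observation.

Fix $t$ and $\beta$. Let $w$ be a symbolic value whose probes have length less than $\delta$, and let $\vec v$ have entries in $V$. We define the symbolic value $\f{call}(g,w,\vec v)$ by recursion on $w$.

\begin{itemize}
\item If $w=(o,y)$, it is the observation $(g(o;\vec v),y)$.
\item If $w=c(w_1,\dots,w_n)$, then $g$ is a fold. Take the righthand side of its equation for $c$. Replace each call $g'(x_i;\vec q)$ by $\f{call}(g',w_i,\vec q\{\vec p\mapsto\vec v\})$. Replace the remaining occurrences of $x_i$, $p_j$ and $d$ by $w_i$, $(\Box,v_j)$ and $(\Box,d)$. Then resolve the conditionals, innermost first: the condition is a Boolean observation, and $\beta$ selects the branch.
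\end{itemize}

The greatest probe length grows by at most one. Hence every subterm $u$ of $\Lambda$ has a symbolic value $\sem u$, defined as follows. If $u\in V$, then $\sem u=(\Box,u)$. The value $\sem x$ is $t$ with each variable $y$ replaced by $(\Box,y)$. For the remaining subterms, $\sem\cdot$ commutes with constructors, resolves conditionals by $\beta$, and satisfies $\sem{g(u;\vec v)}=\f{call}(g,\sem u,\vec v)$.

Let $\Lambda_{t,\beta}$ be obtained by applying $\sem\cdot$ to both sides of each equation of $\Lambda$ and replacing the Boolean observations by their values under $\beta$. We regard the other observations as independent variables. Thus $\Lambda_{t,\beta}$ mentions only constructors, truth values and variables.

\begin{lemma}\label{eval}
(a) Let $\sigma$ assign values to the variables of $t$ and to those of $\Lambda$ other than $x$. Let $\beta$ and $\eta$ give each Boolean, respectively non-Boolean, observation the value under $\sigma$ of the term it stands for. Then $\Lambda\{x\mapsto t\}$ holds in $T_\E$ under $\sigma$ iff $\Lambda_{t,\beta}$ holds in $T$ under $\eta$.

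(b) Renaming the variables of $t$, and transporting $\beta$ accordingly, renames the observations in $\Lambda_{t,\beta}$ in the same way.
\end{lemma}

\begin{proof}
Each clause above names a term by an observation, applies an equation of $\E$, or evaluates a conditional. In the situation of (a), all of these preserve values. No clause depends on the names of the variables of $t$, which gives (b). \qed
\end{proof}

A case of $t$ restricts to a case of each $t'\in\Emb(t)$, which we also write $\beta$.

\begin{definition}\label{discharged}
A pattern $t$ is \emph{discharged} if, for every case $\beta$ of $t$, the \emph{step formula}
\[
\Big(\bigwedge_{t'\in\Emb(t)}\Lambda_{t',\beta}\Big)\ \Rightarrow\ \Lambda_{t,\beta}
\]
holds in $T$ for all values of its variables.
\end{definition}

No property of the stuck calls is used, apart from the hypotheses themselves. In the vocabulary of \cite{mes}, forming $\Lambda_{t,\beta}$ amounts to equational simplification, Boolean splitting (\textbf{SP}) and variable abstraction (\textbf{VA}). The step formula is a constructor formula of the kind for which \textbf{VARSAT} is intended.

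\section{Lemma-Free Inference System}

The system has two simplification rules and one inductive rule. A \emph{lemma-free proof} is a finite tree of goals built with these rules and having no pending goal.

\subsection{Goal Simplification Rules}

\noindent\textbf{Preparation} (\textbf{PREP}).
\begin{prooftree}
\AxiomC{$\f{prep}(\Lambda)$}
\UnaryInfC{$\Lambda$}
\end{prooftree}
Here $\f{prep}(\Lambda)$ is obtained by unfolding, innermost first, every fold call whose first argument has no recursive variable. The unfolding uses the equations of $\E$ and the law
\[
f(\ite{b}{u}{u'};\vec v)=\ite{b}{f(u;\vec v)}{f(u';\vec v)}.
\]

\begin{lemma}\label{prep}
The goal $\f{prep}(\Lambda)$ is computable, stratified and equivalent to $\Lambda$, and it has no new variables. Either it has an eligible variable, or it contains neither recursive variables nor folds.
\end{lemma}

\begin{proof}
Consider a fold call $f(u;\vec v)$ whose arguments have been processed and in which $u$ has no recursive variable. Then $u$ contains no fold, so its subterms of recursive sort are constructor applications or conditionals. By (S2), the data entries of $\vec v$ contain no recursive variable, and hence no fold.

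By induction on $u$, the call unfolds to a term built by constructors and conditionals from the entries of $\vec v$ and from terms without folds or recursive variables. Calls inside $\vec v$ are merely copied, and the arguments of enclosing calls gain no variable. So (S1) and (S2) are preserved.

At the end, the first argument of every fold call contains a recursive variable. If no recursive variable remains, then no fold remains. Otherwise the least one is eligible, by (S1) for folds and by (S2) for primitives. \qed
\end{proof}

\noindent\textbf{Data Reasoning} (\textbf{DATA}).
\begin{prooftree}
\AxiomC{$\top$}
\UnaryInfC{$\Lambda$}
\end{prooftree}
This rule applies if $\Lambda$ has no folds and no recursive variables, and $\D\models\Lambda^\flat$. Here $\Lambda^\flat$ is a quantifier-free $\D$-formula equivalent to $\Lambda$, computed as follows.

First remove the conditionals by case distinction. Each equation $u=v$ then relates constructor terms whose data positions hold $\D$-terms. Delete identity elements from under their operators on both sides. The equation holds iff one of the finitely many $B_0$-rearrangements of $u$ has the same constructor skeleton as $v$ and equal data at corresponding positions. This is a Boolean combination of $\D$-equations.

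\subsection{The Inductive Rule}

\noindent\textbf{Embedding Generator Set Induction} (\textbf{EGI}).
\begin{prooftree}
\AxiomC{$\{\Lambda\{x\mapsto t\}\}_{t\in G\setminus G'}$}
\UnaryInfC{$\Lambda$}
\end{prooftree}
Here $x$ is eligible, $G$ is a generator set for its sort with fresh variables, and $G'\subseteq G$ is a set of discharged patterns. The premises are again stratified: put the new recursive variables in the place of $x$ in the order.

\begin{example}\label{main-example}
Take trees with free constructors $\f{leaf}$ and $\f{node}(l,a,r)$, lists as above, and a unary primitive $h$. The fold $\f{ev}$ lists the labels reached by an even number of left turns, and $\f{od}$ lists the others:
\begin{align*}
\f{ev}(\f{leaf})&=\f{nil}, & \f{ev}(\f{node}(l,a,r))&=\f{od}(l)\cdot[a]\cdot\f{ev}(r),\\
\f{od}(\f{leaf})&=\f{nil}, & \f{od}(\f{node}(l,a,r))&=\f{ev}(l)\cdot\f{od}(r).
\end{align*}
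Let $\f{mt}$ and $\f{ml}$ be the folds that apply $h$ to every label of a tree and of a list. Consider the goal
\[
\f{ev}(\f{mt}(x))=\f{ml}(\f{ev}(x)).
\]
The usual proof strengthens it by the companion equation for $\f{od}$. Instead, use the generator set
\[
\{\f{leaf},\ \ \f{node}(\f{leaf},a,r),\ \ \f{node}(\f{node}(y,b,z),a,r)\}.
\]
Write $E_y,E'_y,O_y,O'_y$ for the observations $\f{ev}(\f{mt}(y))$, $\f{ml}(\f{ev}(y))$, $\f{od}(\f{mt}(y))$, $\f{ml}(\f{od}(y))$. The first pattern is discharged trivially, and the second by the hypothesis for $r$. On the third, the goal evaluates to
\[
E_y\cdot O_z\cdot[h(a)]\cdot E_r=E'_y\cdot O'_z\cdot[h(a)]\cdot E'_r.
\]
The hypothesis for $y$ is $E_y=E'_y$. The pattern $\f{node}(z,a,r)$ is embedded, although it is not a subterm, and its hypothesis is
\[
O_z\cdot[h(a)]\cdot E_r=O'_z\cdot[h(a)]\cdot E'_r.
\]
Concatenating the two hypotheses discharges the pattern, so the goal is proved.
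\end{example}

The next three theorems and the corollary are proved in Appendix~\ref{app-main}.

\begin{theorem}[Soundness Theorem]\label{sound}
The conclusion of an instance of \textbf{EGI} is valid iff all its premises are. Every goal that has a lemma-free proof is valid.
\end{theorem}

\begin{theorem}[Finite Unfolding Theorem]\label{finite}
Let $\E$ be a fold program, $\Lambda$ a stratified goal, valid or not, and $x$ an eligible variable. There is a number $N$ such that every pattern of the sort of $x$ and of size at least $N$ is discharged. Moreover, all these patterns pass a decidable test that implies being discharged and does not depend on $\D$.
\end{theorem}

Consequently, one may refine a generator set by repeatedly expanding any recursive variable of any undischarged pattern. Every such strategy terminates, because each expansion adds a constructor and there are finitely many constructors to choose from.

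\begin{theorem}[Completeness Theorem]\label{complete}
Let $\E$ be a consistent fold program and $\Lambda$ a stratified goal with $n$ recursive variables.
\begin{enumerate}
\item If $\Lambda$ is valid, it has a lemma-free proof with at most $n$ applications of \textbf{EGI} on each branch.
\item From $\Omega$, $B$, $\E$ and $\Lambda$ one can compute a quantifier-free formula that is valid in $\D$ iff $\Lambda$ is valid in $T_\E$.
\end{enumerate}
Hence, if quantifier-free validity in $\D$ is decidable, so is validity of stratified goals.
\end{theorem}

\begin{corollary}\label{consistency}
If quantifier-free validity in $\D$ is decidable, then it is decidable whether a fold program is consistent.
\end{corollary}

\section{Examples Delimiting the Completeness Theorem}\label{limits}

We first show that the change made to the hypotheses of \textbf{GSI} is necessary. The statement concerns the three-rule system above. It does not concern the full system of \cite{mes}, which has rules for lemmas.

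\begin{proposition}
Suppose that in Definition~\ref{discharged} the set $\Emb(t)$ is replaced by the proper subterms of $t$ of the same sort. Then the valid goal $\Lambda$ of Example~\ref{main-example} has no lemma-free proof.
\end{proposition}

\begin{proof}
Consider the goals $\Lambda\{x\mapsto u\}$, where $u$ is a pattern containing a tree variable. \textbf{PREP} leaves them unchanged and \textbf{DATA} does not apply. It suffices to show that every induction on such a goal has a premise of the same form.

Let $z$ be the induction variable and $G$ the generator set. Fix a label $d$, and put $R_0=\f{leaf}$ and $R_{j+1}=\f{node}(\f{leaf},d,R_j)$. Take $j$ greater than the size of every member of $G$, and let $t\in G$ have $\f{node}(R_j,d,\f{leaf})$ as an instance. Either $t$ is a variable $y$, or $t=\f{node}(t_1,a,t_2)$ and the rightmost branch of $t_1$ ends in a variable $y$.

In each equation of the step formula, the two sides are the same list expression, except that list observations are unprimed on the left and primed on the right. The variable $y$ contributes $E_y$ or $O_y$ according to the parity of the left turns above it. There is one more such turn in $u\{z\mapsto t\}$ than in $u\{z\mapsto t'\}$, for each proper subterm $t'$ of $t$ containing $y$. So the unprimed observation of $y$ in the conclusion occurs in no hypothesis.

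Give that observation the value $[d]$, and all other list observations the value $\f{nil}$. The hypotheses hold, but the two sides of the conclusion have different lengths. So $t$ is not discharged, and it yields a premise of the required form. \qed
\end{proof}

In the next proposition the rules are read in the obvious way for the larger classes of programs: calls are unfolded, and distinct stuck calls become distinct variables.

\begin{proposition}
The system is incomplete if (a) parameters may change in recursive calls, or (b) a constructor may be associative, commutative and idempotent.
\end{proposition}

\begin{proof}
In both examples $x$ ranges over the numerals built from $0$ and $\suc$. Every generator set contains a pattern $\suc^k(y)$. We show that this pattern is not discharged for any goal $\Lambda\{x\mapsto\suc^i(x)\}$, so a premise of the same form always remains. Put $n=i+k$. The conclusion of the step formula is the instance of $\Lambda$ at $\suc^n(y)$, and its hypotheses are instances at $\suc^j(y)$ with $j<n$.

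(a) Let $\f{acc}(0;p)=p$ and $\f{acc}(\suc(x);p)=\f{acc}(x;\suc(p))$. Let $\Lambda$ be the valid goal $\f{acc}(x;0)=x$. Its instance at $\suc^j(y)$ evaluates to $\f{acc}(y;\suc^j(0))=\suc^j(y)$. Different $j$ give different stuck calls, so the hypotheses can hold while the conclusion fails.

(b) Let $\cup$ be associative, commutative and idempotent, and define
\begin{align*}
S(0)&=\{0\}, & \f{half}(0)&=0, & \f{half}'(0)&=0,\\
S(\suc(x))&=S(x)\cup\{\suc(x)\}, & \f{half}(\suc(x))&=\f{half}'(x), & \f{half}'(\suc(x))&=\suc(\f{half}(x)).
\end{align*}
The goal $S(x)\cup\{\f{half}(x)\}=S(x)$ is valid. Give the observations $y$, $\f{half}(y)$ and $\f{half}'(y)$ the values $0$, $n+1$ and $2n+2$. The resulting values $v_j$ of $\f{half}(\suc^j(y))$, for $0\le j\le n$, are distinct and greater than $n$. Give $S(y)$ the value $\{0,v_0,\dots,v_{n-1}\}$. Then the hypotheses hold and the conclusion fails. \qed
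\end{proof}

\begin{proposition}
Even when $\D$ consists only of the Booleans, validity is undecidable if (a) goals may have one premise equating two lists, or (b) righthand sides may contain calls $g(f(x_i))$.
\end{proposition}

\begin{proof}
(a) Word homomorphisms $g,g'$ are folds. The clause $g(x)=g'(x)\rightarrow x=\f{nil}$ is valid iff the corresponding instance of Post's correspondence problem has no solution.

(b) Write configurations of a Turing machine as words over unary constructors. One machine step is computed by a family of folds: the name of the fold remembers the cell to the left, and Boolean folds inspect the cell to the right. Let $\f{step}$ be the initial member of this family, and $w_0$ the initial configuration. Put $\f{run}(0)=w_0$ and $\f{run}(\suc(x))=\f{step}(\f{run}(x))$. With a Boolean fold $\f{halted}$, the goal $\f{halted}(\f{run}(x))=\f{false}$ is valid iff the machine never halts. \qed
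\end{proof}

\section{Related Work and Conclusions}

The use of arbitrary smaller instances of a conjecture as hypotheses is old. It underlies cover set induction \cite{zkk}, rewriting induction \cite{reddy} and Spike \cite{spike}. Embedded patterns are smaller in every simplification order, so \textbf{EGI} asks for no hypotheses beyond those such methods allow. What is added here is that these hypotheses suffice for stratified goals about folds, once they are combined with reasoning about constructors. Supercompilation also relies on homeomorphic embedding \cite{sg}, but uses it as a signal that it is time to generalize.

Decidable classes of inductive theorems were introduced by Kapur and Subramaniam \cite{ks} and extended in \cite{gk,fk}. Those classes impose syntactic conditions on definitions and conjectures which ensure that the hypotheses can be applied. Here the two sides of an equation may use unrelated systems of mutually recursive functions, and the induction scheme is found by a terminating search. Suter, Dotta and Kuncak \cite{sdk} decide quantifier-free formulas about a catamorphism, premises included, under a sufficient surjectivity assumption. We need no such assumption, but treat only positive goals. Murali, Pe\~na, Jhala and Madhusudan \cite{murali} prove an unfolding procedure complete for a first-order theory that has nonstandard models, whereas Theorem~\ref{complete} concerns the initial algebra. Ghosh and Lopez \cite{gl} apply equivariant Gr\"obner bases to polynomial automata. Their symmetry acts on data values, while ours acts on the variables of induction patterns.

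For stratified positive properties of fold programs, then, the search for lemmas can be replaced by a search for a generator set, and this search always ends. Two questions remain open. The proof gives no explicit bound on $N$, and I make no claim about efficiency. I also do not know whether the stratification condition can be removed.

\appendix

\section{Constructors Modulo Axioms as Polynomial Maps}\label{app-poly}

Let $R=\mathbb Z[X]$.

\begin{lemma}\label{model}
There are a number $m$, a map $\iota:T\to R^m$ whose first coordinate is injective, and for each $n$-ary constructor $c$ a polynomial map $P_c:(R^m)^n\to R^m$ with coefficients in $R$, such that
\[
\iota(c(a_1,\dots,a_n))=P_c(\iota(a_1),\dots,\iota(a_n)).
\]
The number $m$, the maps $P_c$, and the vectors $\iota(\f{true})$ and $\iota(\f{false})$ are computable from $\Omega$ and $B$ alone.
\end{lemma}

\begin{proof}
\emph{Words.} For a word $w=w_0\dots w_{n-1}$ over $\mathbb N$, put
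\[
p(w)=\sum_i w_iX^i,\qquad \ell(w)=X^n,\qquad \f{Eis}(w)=X\ell(w)+2Xp(w)+2.
\]
Then $p(ww')=p(w)+\ell(w)p(w')$ and $\ell(ww')=\ell(w)\ell(w')$. The polynomial $\f{Eis}(w)$ is monic of degree $n+1$ and determines $w$. It is irreducible over $\mathbb Q$, by Eisenstein's criterion at $2$.

For $Q=\sum_{i=0}^{n}Q_iX^i\in\mathbb N[X]$ of degree $n$, let $\f{cf}(Q)$ be the word $(2Q_0)\dots(2Q_n)$. It has $p$-value $2Q$ and $\ell$-value $X^{n+1}$.

\smallskip
\emph{Codes modulo $B_0$.} For a value term $a=c(a_1,\dots,a_n)$, its \emph{arguments} $b_1,\dots,b_r$ are $a_1,\dots,a_n$ if $c$ is not associative. If $c$ is associative, they are obtained by flattening the nested occurrences of $c$ at the top of $a$. Two such terms are $B_0$-equal iff they have the same head $c$ and their lists of arguments agree modulo $B_0$, up to a permutation when $c$ is commutative.

Choose distinct odd numbers $k_c\ge5$ for the constructors. Number the data elements injectively by $\#$, with $\#\f{false}=0$ and $\#\f{true}=1$. Define a word $\kappa(a)$ over $\mathbb N$ by
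\[
\kappa(a)=
\begin{cases}
3\ \ (2\,\#a)\ \ 1 & \text{if $a$ is a data element,}\\
k_c\ \ \kappa(b_1)\cdots\kappa(b_r)\ \ 1 & \text{if the head $c$ is not commutative,}\\
k_c\ \ \f{cf}\big(\prod_j\f{Eis}(\kappa(b_j))\big)\ \ 1 & \text{if the head $c$ is commutative.}
\end{cases}
\]
Read odd letters greater than $1$ as opening brackets, read $1$ as a closing bracket, and ignore even letters. Each code is well bracketed, with its first letter matching its last. So a concatenation of codes splits uniquely into codes. Likewise, a product of monic irreducible polynomials determines the multiset of its factors. By induction on size, $\kappa(a)=\kappa(a')$ iff $a=_{B_0}a'$. Since a code ends in the nonzero letter $1$, the polynomial $p(\kappa(a))$ determines $\kappa(a)$.

\smallskip
\emph{Polynomial maps modulo $B_0$.} For an associative $c$, the \emph{$c$-factors} of $a$ are its arguments if $a$ has head $c$, and $a$ alone otherwise. If they are $b_1,\dots,b_r$, let $w=\kappa(b_1)\cdots\kappa(b_r)$ and put
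\[
\nu_c(a)=
\begin{cases}
(p(w),\ \ell(w)) & \text{if $c$ is not commutative,}\\
\big(\prod_j\f{Eis}(\kappa(b_j)),\ \prod_jX\ell(\kappa(b_j))\big) & \text{if $c$ is commutative.}
\end{cases}
\]
In the second case, the second component is $X$ raised to the degree of the first. Let $\iota_0(a)$ consist of $p(\kappa(a))$, $\ell(\kappa(a))$, and all the pairs $\nu_c(a)$. It depends only on the $B_0$-class of $a$.

Let $a=c(a_1,\dots,a_n)$. The formulas for $p$, $\ell$, $\f{Eis}$ and $\f{cf}$ give the following.
\begin{itemize}
\item If $c$ is not associative, the first two coordinates of $\iota_0(a)$ are fixed polynomials in the first two coordinates of the $\iota_0(a_i)$.
\item If $c$ is associative, the $c$-factors of $a$ are those of $a_1$ followed by those of $a_2$. So $\nu_c(a)$ is a fixed polynomial function of $\nu_c(a_1)$ and $\nu_c(a_2)$. The first two coordinates of $\iota_0(a)$ are fixed polynomials in $\nu_c(a)$.
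\item For each associative $c'\ne c$, the only $c'$-factor of $a$ is $a$. So $\nu_{c'}(a)$ is a fixed polynomial function of the first two coordinates of $\iota_0(a)$.
\end{itemize}
This gives polynomial maps $P^0_c$ that compute the constructors on $\iota_0$.

\smallskip
\emph{Identities.} For $a\in T$ with reduced representative $\bar a$, let $\iota(a)$ be $\iota_0(\bar a)$ followed by one flag for each identity constant $e$. The flag is $1$ if $\bar a=e$, and $0$ otherwise. Extend $P^0_c$ by constant flags, the flag for $e$ being $1$ exactly when $c=e$.

If $c$ has no identity, applying it to reduced terms gives a reduced term, and we take $P_c=P^0_c$. If $c$ has identity $e$, let $\epsilon,\epsilon'$ be the $e$-flags of the vectors $z,z'$, and take
\[
P_c(z,z')=\epsilon\,z'+(1-\epsilon)\epsilon'\,z+(1-\epsilon)(1-\epsilon')\,P^0_c(z,z').
\]
This is correct because the reduced form of $c(\bar a,\bar a')$ is $\bar a'$ if $\bar a=e$, is $\bar a$ if $\bar a'=e$, and is $c(\bar a,\bar a')$ otherwise. \qed
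\end{proof}

Let $\Phi$ be a conjunction of disjunctions of equations between terms built from constructors, truth values and variables. Give each variable a vector of $m$ indeterminates. Through the maps $P_c$, each term $u$ then yields a vector of polynomials over $R$. Let $\hat u$ be its first coordinate. For $\Phi=\bigwedge_i\bigvee_ju_{ij}=v_{ij}$, put
\[
F_\Phi=\sum_i\Big(\prod_j(\hat u_{ij}-\hat v_{ij})\Big)^2.
\]

\begin{lemma}\label{polynomial}
$\Phi$ holds in $T$ under an assignment $\eta$ iff $F_\Phi$ vanishes at $\iota\circ\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{model}, an equation $u=v$ holds iff $\hat u-\hat v$ vanishes. The ring $\mathbb Z[X]$ is an ordered domain. So a product vanishes iff some factor does, and a sum of squares vanishes iff every summand does. \qed
\end{proof}

\section{A Basis Theorem for Patterns}\label{app-basis}

Fix a field $K$, a finite set $Z$ of indeterminates, a number $M$, and a finite set of colours. A \emph{coloured pattern} is a pattern $t$ with a colour for each variable. Let $K[t]$ be the polynomial ring over $K$ in $Z$ and in indeterminates $y^{(1)},\dots,y^{(M)}$ for each variable $y$ of $t$.

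An \emph{embedding} $\pi:t\to t'$ is an injective map $\vars(t)\to\vars(t')$ that preserves sorts and colours and satisfies $t\pi\unlhd t'$. It induces a ring homomorphism $K[t]\to K[t']$, also written $\pi$, which fixes $K$ and $Z$ and sends $y^{(j)}$ to $\pi(y)^{(j)}$. Embeddings compose.

\begin{lemma}\label{basis}
Let $t_1,t_2,\dots$ be an infinite sequence of coloured patterns, and let $F_i\in K[t_i]$. Let $I_n$ be the ideal of $K[t_n]$ generated by all $\pi(F_i)$ with $i<n$ and $\pi:t_i\to t_n$ an embedding. Then $F_n\in I_n$ for some $n$.
\end{lemma}

\begin{proof}
Order the indeterminates of $K[t]$ as follows: first $Z$, in a fixed order, and then the $y^{(j)}$, by the left-to-right position of $y$ and then by $j$. Order monomials lexicographically. This is a well-order compatible with multiplication. Embeddings preserve the order of the indeterminates, so they commute with taking leading monomials.

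Suppose that $F_n\notin I_n$ for all $n$. Then the coset $F_n+I_n$ does not contain $0$. Choose $Q_n$ in it with least possible leading monomial $\mu_n$.

Label each variable $y$ of $t_n$ with its sort, its colour, and the vector in $\mathbb N^M$ of exponents of $y^{(1)},\dots,y^{(M)}$ in $\mu_n$. Compare labels by equality on sorts and colours, and componentwise on vectors. Pair the labelled pattern with the vector of exponents of $Z$ in $\mu_n$. By Section~\ref{embedding}, these pairs lie in a wqo. So there are $i<n$ and an embedding $\pi:t_i\to t_n$ such that $\pi(\mu_i)$ divides $\mu_n$.

By definition $\pi(F_i)\in I_n$. Since embeddings compose, $\pi(I_i)\subseteq I_n$. Hence $\pi(Q_i)\in I_n$, and its leading monomial is $\pi(\mu_i)$. Subtracting a suitable multiple of $\pi(Q_i)$ from $Q_n$ cancels the leading term. The result lies in $F_n+I_n$, so it is nonzero, and its leading monomial is smaller than $\mu_n$. This contradicts the choice of $Q_n$. \qed
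\end{proof}

\section{Proofs of the Main Theorems}\label{app-main}

\noindent\textbf{Proof of Theorem~\ref{sound}.}
The premises of \textbf{EGI} are instances of its conclusion, so they are valid if it is.

Conversely, suppose that the premises are valid and $\Lambda$ is not. Fix values of the variables other than $x$ for which $\Lambda$ fails for some value of $x$. Let $w$ be a value term of least size whose class is such a value. Then $w=t\rho$ for some $t\in G$. Since the premises are valid, $t\in G'$, so $t$ is discharged.

Let $\beta$ and $\eta$ record the actual values of the observations of $t$, as in Lemma~\ref{eval}(a). For each $t'\in\Emb(t)$, the term $t'\rho$ is smaller than $w$, so $\Lambda$ holds for it. By Lemma~\ref{eval}(a), $\Lambda_{t',\beta}$ holds under $\eta$. The step formula then gives $\Lambda_{t,\beta}$ under $\eta$. By the same lemma $\Lambda$ holds for $w$, a contradiction.

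The rules \textbf{PREP} and \textbf{DATA} rest on equivalences. The second claim therefore follows by induction on proofs. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{finite}.}
Let $K=\mathbb Q(X)$, and give each non-Boolean observation $m$ indeterminates, with $m$ as in Lemma~\ref{model}. Let $Z$ consist of the indeterminates of the rigid observations. Let $M$ be $m$ times the number of probes. For a pattern variable $y$, index $y^{(1)},\dots,y^{(M)}$ by the pairs of a probe and a coordinate. Thus each non-Boolean observation $(o,y)$ has its own $m$ indeterminates, and some indeterminates may be unused.

Write $F_{t,\beta}\in K[t]$ for the polynomial that Appendix~\ref{app-poly} assigns to $\Lambda_{t,\beta}$. Call $t$ \emph{certified} if, for every case $\beta$ of $t$,
\[
F_{t,\beta}\ \text{ lies in the ideal of $K[t]$ generated by }\ \{F_{t',\beta}\mid t'\in\Emb(t)\}. \tag{$*$}
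\]
These polynomials are computable and do not depend on $\D$. Ideal membership over the computable field $K$ is decidable by Buchberger's algorithm \cite{clo}. So being certified is decidable.

A certified pattern is discharged. Indeed, suppose $\eta$ satisfies the hypotheses of a step formula. By Lemma~\ref{polynomial}, all the generators in $(*)$ vanish at $\iota\circ\eta$, where unused indeterminates are set to $0$. Hence $F_{t,\beta}$ vanishes there too, and $\eta$ satisfies the conclusion.

It remains to show that all sufficiently large patterns are certified. Otherwise there is an infinite sequence $(t_i,\beta_i)$ violating $(*)$, in which the sizes of the $t_i$ strictly increase. There are finitely many rigid observations, so after passing to a subsequence we may assume that all $\beta_i$ agree on them. Colour each variable $y$ of $t_i$ by the function that sends a probe $o$ to $\beta_i(o,y)$, defined where $(o,y)$ is a Boolean observation. There are finitely many such colours.

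By Lemma~\ref{basis}, some $F_{t_n,\beta_n}$ lies in the ideal generated by the polynomials $\pi(F_{t_i,\beta_i})$, where $i<n$ and $\pi:t_i\to t_n$ is an embedding. Consider one such $\pi$. The pattern $t_i\pi$ has the sort of $t_n$, is embedded in it, and is smaller. So $t_i\pi\in\Emb(t_n)$. Since $\pi$ preserves colours and the rigid truth values agree, $\pi$ transports $\beta_i$ to the restriction of $\beta_n$. By Lemma~\ref{eval}(b),
\[
\pi(F_{t_i,\beta_i})=F_{t_i\pi,\,\beta_n}.
\]
So $(*)$ holds for $(t_n,\beta_n)$, a contradiction. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{complete}.}
We construct a tree of goals by recursion on $n$, whether or not $\Lambda$ is valid.

First apply \textbf{PREP}. If no recursive variable remains, then by Lemma~\ref{prep} no fold remains, and the goal becomes a leaf. Otherwise that lemma gives an eligible variable $x$. For $k=0,1,2,\dots$, test whether every member of $G_k$ that contains a recursive variable is certified. These members have size greater than $k$, so by Theorem~\ref{finite} the search ends.

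Apply \textbf{EGI} with $G=G_k$, taking these members as $G'$. Each premise substitutes for $x$ a pattern without recursive variables. So it is a stratified goal with fewer than $n$ recursive variables, and we continue with it.

The resulting tree is finite, is computed without consulting $\D$, and has at most $n$ inductions on each branch. By Lemma~\ref{prep} and Theorem~\ref{sound}, $\Lambda$ is valid iff all the leaves $\Lambda_1,\dots,\Lambda_r$ are valid. This holds iff
\[
\D\models\Lambda_1^\flat\wedge\dots\wedge\Lambda_r^\flat,
\]
which proves (2). If $\Lambda$ is valid, then \textbf{DATA} closes every leaf, which proves (1). \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{consistency}.}
Add a copy $s'$ of each recursive sort $s$, and a copy $c'$ of each constructor $c$ that satisfies no axioms. Data sorts are shared. The elements of sort $s'$ are then the value terms of sort $s$.

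Let $\f{val}:s'\to s$ be the folds that replace each $c'$ by $c$. For each fold $f$ introduce a fold $f'$ whose first argument has the copied sort, and whose parameter and result sorts are unchanged. Its equation for $c'$ is obtained from that of $f$ for $c$. Each fold call $g(x_i;\vec q)$ becomes $g'(x_i;\vec q)$, and each other occurrence of a recursive $x_i$ becomes $\f{val}(x_i)$. The program consisting of $\f{val}$ and the $f'$ is consistent, since it recurses only over free constructors.

We claim that $\E$ is consistent iff the goals
\[
f'(l';\vec p)=f'(r';\vec p)
\]
are valid, for all axioms $l=r$ in $B$ and all folds $f$ of the matching sort. Here $l'$ and $r'$ are the copies of $l$ and $r$.

If $\E$ is consistent, then $f'(w;\vec p)=f(\f{val}(w);\vec p)$ by induction on $w$, so the goals are valid.

Conversely, suppose that they are valid. Write $w\sim w'$ if $\f{val}$ and all the $f'$ agree on $w$ and $w'$, for all parameter values. By the form of the equations, $\sim$ is a congruence. It contains all instances of the axioms, so it contains $=_B$. Hence each $f'$ induces a function on $T$, and these functions satisfy $\E$.

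These finitely many goals are stratified: put the variables of the axiom before $\vec p$. So Theorem~\ref{complete} decides them. \qed

\end{document}
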